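# Computing Symmetry Slippage: Copies, Peeling, and Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

An equivariant architecture can obey symmetries that its designer never asked for. Hume, Bamberger, and Bronstein (2026) call this *symmetry slippage* and prove two theorems about computing it. One says that finding all symmetries of an architecture is GI-hard. The other, their structure theorem, gives conditions under which these symmetries can be assembled from those of the layers. We give simpler proofs of both. Hardness follows from a linear layer with two parameters. The structure theorem follows, under weaker hypotheses, by peeling off one layer at a time. We also compute the symmetries of sparse parameter-sharing MLPs directly. The answer can depend on depth, which corrects the formula previously stated for multilayer networks.

## 1 Introduction

Equivariant networks are usually built in layers, since a composite of equivariant maps is equivariant. The converse question is whether the whole network has symmetries that its layers do not explain. Hume et al. (2026) study this question through the *realized transformation law* $\operatorname{Sym}\mathscr A$ of an architecture $\mathscr A$. They show that computing this group is at least as hard as Graph Isomorphism (their Theorem 9). They then give conditions under which it is the composite of the layers' laws (their Theorem 11), and apply this structure theorem to networks of convolutional type.

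We reprove both theorems from the definitions, using no result of that paper. Our contributions are the following.

- **(Copies)** We prove hardness by putting one copy of a graph at each group element. The answer to the isomorphism question can be read off the generators, so there is no group to identify and no orbit algorithm to run.
- **(Peeling)** We prove the structure theorem by one descent from output to input, using a single identity twice per layer. The argument needs no assumption on the first layer or on the input transformation.
- **(Paths)** We compute $\operatorname{Sym}\mathscr A$ for sparse parameter-sharing MLPs of any depth without the structure theorem. We also determine exactly when the earlier multilayer formula is valid.

Appendix A compares the arguments with earlier work, and Appendix B contains the complete proofs.

## 2 Background and Motivation

**Transformation Laws.** We identify an architecture $\mathscr A:X\rightsquigarrow Y$ with the set $\mathcal F\subset Y^X$ of maps it realizes. Given ambient groups $J_X,J_Y$ of bijections of $X$ and $Y$, put
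$$\operatorname{Sym}\mathscr A=\{(\sigma,\tau)\in J_X\times J_Y: f\sigma=\tau f\text{ for all }f\in\mathcal F\}.$$
Actions $\alpha_X:H\to J_X$ and $\alpha_Y:H\to J_Y$ prescribe the law $\mathrm A=\{(\alpha_X(h),\alpha_Y(h)):h\in H\}$. Symmetry slippage means $\operatorname{Sym}\mathscr A\not\subset\mathrm A$.

**Layers.** Let $\mathscr A_\ell:Z_{\ell-1}\rightsquigarrow Z_\ell$ realize the set $\mathcal F_\ell$, for $1\le\ell\le L$, and give each $Z_\ell$ an ambient group $J_\ell$. Write
$$\mathcal P_\ell=\{f_\ell\cdots f_1:f_j\in\mathcal F_j\}.$$
We say that $\mathscr A$ *decomposes into* these layers if it realizes exactly $\mathcal P_L$.

Laws compose as relations. Thus $\operatorname{Sym}\mathscr A_L\circ\dots\circ\operatorname{Sym}\mathscr A_1$ consists of the endpoints $(\delta_0,\delta_L)$ of chains with $(\delta_{\ell-1},\delta_\ell)\in\operatorname{Sym}\mathscr A_\ell$ for every $\ell$. A family of maps *separates points* if any two distinct points have distinct images under some member.

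## 3 Computing Realized Symmetries

We begin with hardness. Here the ambient groups are the coordinate permutations.

**Theorem 1 (Hardness).** *Fix a finite group $H$. Given $\mathscr A$ and actions of $H$ with the promise $\mathrm A\le\operatorname{Sym}\mathscr A$, it is GI-hard to find a set $B$ with $\langle\mathrm A,B\rangle=\operatorname{Sym}\mathscr A$. This holds even when $H$ acts freely on the coordinates and $\mathscr A$ is a linear parameter-sharing layer with two parameters.*

For the structure theorem, let a group $G$ act on each $Z_\ell$ through $\beta_\ell:G\to J_\ell$. We write $g$ for $\beta_\ell(g)$ when the space is clear.

**Theorem 2 (Structure theorem).** *Let $\mathscr A$ decompose into $\mathscr A_1,\dots,\mathscr A_L$, and assume that $\tau\in\beta_L(G)$ for every $(\sigma,\tau)\in\operatorname{Sym}\mathscr A$. Assume also that, for each $\ell\ge2$:*

*(i) the $G$-equivariant members of $\mathcal F_\ell$ separate points;*

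*(ii) for each $g\in G$, if $fgp=gfp$ for all $f\in\mathcal F_\ell$ and $p\in\mathcal P_{\ell-1}$, then $fg=gf$ for all $f\in\mathcal F_\ell$.*

*Then*
$$\operatorname{Sym}\mathscr A=\operatorname{Sym}\mathscr A_L\circ\dots\circ\operatorname{Sym}\mathscr A_1 .$$

Theorem 11 of Hume et al. follows on taking $J_\ell=\beta_\ell(G)$, because their hypotheses imply ours:

- They assume $\operatorname{Sym}\mathscr A\subset\beta_0(G)\times\beta_L(G)$. We constrain only the output component.
- They assume a point-separating equivariant family $\mathcal F'_\ell\subset\mathcal F_\ell$ in every layer. We do not need one in the first.
- They require the conclusion of (ii) as soon as its premise holds for $p\in\mathcal F'_{\ell-1}\circ\dots\circ\mathcal F'_1$, which is a subset of $\mathcal P_{\ell-1}$.

In particular, our first layer may be a feature map that discards information.

We turn to the application. Let $H$ be a finite group, let $\emptyset\ne A\subset H$, and let $Z_\ell=\mathbb R^{H\times[m_\ell]}$ with $m_\ell\ge1$. An *$A$-MLP* has layers
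$$f(x)(h,q)=\varphi\Big(\sum_{p\in[m_{\ell-1}]}\ \sum_{a\in A}w_{q,p,a}\,x(ha,p)\Big),$$
whose real weights vary independently within and between layers. The ambient groups consist of all coordinate permutations.

As in Hume et al., the activation satisfies the following condition: whenever $r\ne r'$, some $\lambda\in\mathbb R$ has $\varphi(\lambda r)\ne\varphi(\lambda r')$. The identity, ReLU and $\tanh$ all qualify. Write $A^L$ for the set of products of $L$ elements of $A$, and put
$$D_L=\langle uv^{-1}:u,v\in A^L\rangle .$$

**Proposition 3.** *An $A$-MLP with $L$ layers has $\operatorname{Sym}\mathscr A\cong D_L\wr S_{[H:D_L]}$.*

Here $D\wr S_k=D^k\rtimes S_k$. The case $L=1$ is Proposition 12 of Hume et al. Their Proposition 13 asserts the formula with $D_1$ at every depth, and this requires an additional hypothesis.

**Corollary 4.** *Let $L\ge2$ and $a\in A$. Then $\operatorname{Sym}\mathscr A\cong D_1\wr S_{[H:D_1]}$ if and only if $aD_1a^{-1}=D_1$. This holds, for instance, if $H$ is abelian, if $A$ contains the identity, or if $A=A^{-1}$.*

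**Example 1.** Take $H=S_3$, $b=(12)$, $c=(123)$ and $A=\{c,bc\}$. Then $D_1=\langle b\rangle$, so one layer has $2^3\cdot3!=48$ symmetries. The group $D_2$ contains the distinct transpositions $b$ and $cbc^{-1}$, so $D_2=S_3$. Two layers therefore have only the $6$ prescribed symmetries. In this example, adding a layer removes the slippage.

## 4 Discussion

Each proof tests a symmetry against a few well-chosen realizations: two matrices for Theorem 1, the equivariant members of one layer for Theorem 2, and networks with one nonzero weight per layer for Proposition 3.

The correction in Corollary 4 does not affect the structure theorem. Each layer of an $A$-MLP has a law isomorphic to $D_1\wr S_{[H:D_1]}$, but a composite of isomorphic laws can be smaller than any one of them. A permutation of a hidden layer must commute with right multiplication by $D_1$ on account of the preceding layer, and by $a^{-1}D_1a$ on account of the next. These conditions can differ.

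Like the original, Theorem 1 concerns finding generators. We make no claim about the complexity of merely deciding whether $\operatorname{Sym}\mathscr A=\mathrm A$.

## Appendix A: Related Work

**Hardness.** Testing isomorphism through the automorphisms of a disjoint union is classical (see Mathon, 1979), and Hume et al. use it too. Ravanbakhsh et al. (2017) linked parameter-sharing to graph automorphisms, and Hagemeyer (2022) encoded graph automorphisms as linear symmetries of data.

The proof of Hume et al. uses a coloring by $\{\text{self},\text{edge},\text{nonedge}\}\times H$ and a proposition identifying the layer's law with the automorphism group of that coloring. It then identifies this group with $\operatorname{Aut}(\mathcal G)\times H$ in four steps and runs an orbit algorithm. Our simplification is to let the copies of the graph have extra symmetries, which do not affect the reduction.

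**From End-to-End to Layerwise Symmetry.** The idea of cancelling a point-separating equivariant family comes from Hume et al., whose proof of the structure theorem is the only earlier one we know. It first shows that $\sigma$ and $\tau$ come from the same group element. It then treats the first layer and the later layers separately, placing each among equivariant layers and cancelling all those downstream. Our descent has no alignment step and no case distinction, and it only ever cancels one layer.

Agrawal and Ostrowski (2022), Bökman and Kahl (2023), and Shahverdi et al. (2026) ask a related question about a network with fixed parameters. The last of these answers it under an identifiability assumption. The laws studied here concern all parameters at once.

**Sparse Parameter-Sharing.** The $A$-MLP layer is due to Ravanbakhsh et al. (2017). Hume et al. use networks with one nonzero weight per layer to check the hypotheses of their structure theorem, with the same element of $A$ in every layer. We let that element vary, which determines the whole group. Our final coset calculation is their single-layer calculation with $A^L$ in place of $A$. Subgroups like $D_L$ also arise in the study of reachability in Cayley digraphs (Malnič et al., 2015).

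## Appendix B: Proofs and Elaborations

### B.1 Hardness

*Proof of Theorem 1.* Let $\mathcal G_1,\mathcal G_2$ be finite simple graphs on disjoint vertex sets $V_1,V_2$. We may assume both are connected, by adding to each a new vertex joined to all its vertices. This does not change whether they are isomorphic, since any two vertices adjacent to all others are exchanged by an automorphism.

Let $\mathcal K$ be the graph on $N=H\times(V_1\sqcup V_2)$ consisting of one copy of $\mathcal G_1\sqcup\mathcal G_2$ for each $h\in H$. Let $M$ be its adjacency matrix, and let $\mathscr A$ realize the maps
$$uI+vM:\mathbb R^N\to\mathbb R^N,\qquad u,v\in\mathbb R .$$
This layer is constructed in polynomial time. Commutation with $I$ forces the input and output permutations to agree, so
$$\operatorname{Sym}\mathscr A=\{(P,P):PM=MP\}=\operatorname{Aut}\mathcal K .$$
The group $H$ acts freely on $N$ by left multiplication on the first factor. This action permutes the copies, so the promise holds.

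Automorphisms permute connected components, and any two isomorphic components are exchanged by some automorphism. Hence $\mathcal G_1\not\cong\mathcal G_2$ exactly when all of $\operatorname{Aut}\mathcal K$ preserves $U=H\times V_1$. The law $\mathrm A$ preserves $U$, and the permutations preserving $U$ form a group. Therefore $\mathcal G_1\cong\mathcal G_2$ if and only if some member of $B$ fails to preserve $U$, which is checked by inspecting $B$. ∎

### B.2 The Structure Theorem

*Proof of Theorem 2.* If $f_\ell\delta_{\ell-1}=\delta_\ell f_\ell$ for each $\ell$, then $f_L\cdots f_1\delta_0=\delta_Lf_L\cdots f_1$. This gives the inclusion $\supset$.

Conversely, let $(\sigma,\tau)\in\operatorname{Sym}\mathscr A$ and write $\tau=\beta_L(g)$. Consider the statement
$$p\sigma=gp\quad\text{for all }p\in\mathcal P_\ell. \tag{$E_\ell$}$$
It holds for $\ell=L$. If it holds for some $\ell\ge2$, then
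$$fp\sigma=gfp\quad\text{for all }f\in\mathcal F_\ell,\ p\in\mathcal P_{\ell-1}. \tag{1}$$
When $f$ is equivariant, the right side equals $fgp$. Such $f$ separate points by (i), so $p\sigma=gp$. This is $(E_{\ell-1})$.

Substituting $p\sigma=gp$ back into (1) gives $fgp=gfp$ for all $f$ and $p$. By (ii), $(\beta_{\ell-1}(g),\beta_\ell(g))\in\operatorname{Sym}\mathscr A_\ell$.

The descent ends at $(E_1)$, which says that $(\sigma,\beta_1(g))\in\operatorname{Sym}\mathscr A_1$. Thus $\sigma,\beta_1(g),\dots,\beta_L(g)=\tau$ is the required chain. ∎

*Remark 1.* Condition (ii) concerns one $g$ at a time, which is also how Hume et al. use and verify it. Their wording could instead be read as assuming the premise for all $g$ simultaneously, but the theorem is false under that reading.

To see this, let the diagonal sign matrices act on $Z_1=Z_2=\mathbb R^2$. Let the first layer be the inclusion of $Z_0=\{0\}$, and let $\mathcal F_2=\{I,f\}$ with $f(x,y)=(x^2,1)$. The simultaneous premise fails at $\operatorname{diag}(1,-1)$, so that version of (ii) holds vacuously. Yet $(I,\operatorname{diag}(-1,1))$ lies in $\operatorname{Sym}\mathscr A$ and not in the composite law.

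### B.3 Sparse Parameter-Sharing MLPs

*Proof of Proposition 3.* Write the input and output permutations as $x\mapsto x\circ S$ and $y\mapsto y\circ T$. This convention reverses products, which does not affect a group's isomorphism type. We claim that $f(x\circ S)=f(x)\circ T$ for all realizations $f$ and inputs $x$ if and only if
$$S(h,p)=(s(h),p),\qquad T(h,q)=(t(h),q),\qquad s(hu)=t(h)u \tag{2}$$
for some permutations $s,t$ of $H$ and all $h\in H$, $u\in A^L$ and channels $p,q$.

*Sufficiency.* By induction on depth, $f(x)(h,q)$ is a function of the array $(x(hu,p))_{u\in A^L,\,p\in[m_0]}$, and this function does not depend on $h$. Under (2), replacing $x$ by $x\circ S$ replaces each $hu$ by $t(h)u$. The result is $f(x)(t(h),q)$.

*Necessity.* Fix $p$, $q$ and $u=a_L\cdots a_1\in A^L$, and choose channels $p=p_0,p_1,\dots,p_L=q$. In layer $\ell$, set $w_{p_\ell,p_{\ell-1},a_\ell}=\lambda_\ell$ and all other weights to zero. Every output channel other than $q$ is then constant, while
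$$f(x)(h,q)=\psi(x(hu,p)),\qquad\psi(r)=\varphi(\lambda_L\varphi(\cdots\varphi(\lambda_1r)\cdots)).$$
The condition on $\varphi$ lets us choose $\lambda_1,\dots,\lambda_L$ in turn so that $\psi(0)\ne\psi(1)$. At the coordinate $(h,q)$, the symmetry identity reads
$$\psi\big(x(S(hu,p))\big)=f(x)(T(h,q)).$$
The left side is a nonconstant function of a single coordinate of $x$. Hence $T(h,q)=(h',q)$ for some $h'$, and $S(hu,p)=(h'u,p)$.

The first of these equations shows that $h'$ does not depend on $p$ or $u$. The second shows that it does not depend on $q$. Setting $t(h)=h'$ and $s(y)=t(yu^{-1})u$ gives (2).

*The group.* Condition (2) says that $s(y)=t(yu^{-1})u$ for every $u\in A^L$. Thus $t$ determines $s$, and $t$ occurs precisely when these expressions agree. Putting $y=hu$, they agree when $t(huv^{-1})=t(h)uv^{-1}$ for all $h\in H$ and $u,v\in A^L$. Equivalently,
$$t(hd)=t(h)d\quad\text{for all }h\in H,\ d\in D_L .$$
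Let $r_1D_L,\dots,r_kD_L$ be the cosets of $D_L$ in $H$. The permutations satisfying this condition are exactly the maps $r_id\mapsto r_{\pi(i)}d_id$, with $\pi\in S_k$ and $d_1,\dots,d_k\in D_L$ arbitrary. They form the group $D_L\wr S_k$. ∎

*Proof of Corollary 4.* Let $E=\langle a^jD_1a^{-j}:0\le j<L\rangle$. Since $A\subset D_1a$, we have $A^L\subset Ea^L$, so $D_L\le E$. Conversely, for $b,c\in A$,
$$a^jbc^{-1}a^{-j}=(a^jba^{L-1-j})(a^jca^{L-1-j})^{-1}\in D_L .$$
Therefore $D_L=E$, and $D_L=D_1$ exactly when $a$ normalizes $D_1$.

If $a$ does not normalize $D_1$, then $|D_1|\ge2$ and $|D_L|$ is a proper multiple of $|D_1|$. For a subgroup $D$ of index $k$, the order $|D|^kk!$ of $D\wr S_k$ is the product of all positive multiples of $|D|$ up to $|H|$. Passing from $D_1$ to $D_L$ deletes factors from this product, including $|D_1|$. The two wreath products thus have different orders.

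Finally, normalization is immediate if $H$ is abelian. If $A$ contains the identity, then $a\in D_1$. If $A=A^{-1}$, then $AA\subset D_1$, so $abc^{-1}a^{-1}\in D_1$ for all $b,c\in A$. ∎
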